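# Fixable Sketches Are Linear, up to a Polynomial Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipsky and Porat call a sketch of a string *fixable* if it can be corrected after a substitution, given only the position, the old symbol and the new symbol. Every linear sketch is fixable, and we ask about the converse. For strings of length $n$ over $q$ symbols, we show that every fixable sketch of $m$ bits is a function of a linear sketch of $O(m^{3/2}\log^6(nq))$ bits. It is also a function of a sketch of $O(m\log^5(nq))$ bits that can be merged over strings with disjoint supports. Thus an algorithm for binary turnstile streams reduces to a linear sketch whenever its state depends only on its seed and the current vector. For general algorithms this is known to be false. Some loss is necessary: for $n=2$ and growing $q$, linearity can cost a factor of $2-o(1)$. All bounds concern sketch size only. The seed, the description of the maps and the running time are not counted.

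## 1 Introduction

While sketching Hamming distance, Lipsky and Porat [15] needed to correct symbols that had already passed in the stream, and they named the sketches that allow this. All their constructions are linear, but their definition seems to ask for much less. We study how much less.

Let $\Sigma=\{0,\dots,q-1\}$, let $n,q\ge2$, and put $\lambda=\lceil\log_2(nq)\rceil$. A sketch of $m\ge1$ bits is a function $s$ on $\Sigma^n$ with at most $2^m$ values. The support of a string is its set of nonzero positions, and for strings with disjoint supports $x+y$ denotes their union. We compare three properties.

- $s$ is *fixable* if $s(x)$, $i$, $x_i$ and $c$ determine the sketch of the string obtained from $x$ by writing $c$ at position $i$.
- $s$ is *mergeable* if $s(x)$ and $s(y)$ determine $s(x+y)$ whenever the supports are disjoint.
- $s$ is *linear* if $s(x)=\sum_i g_i(x_i)$ for maps $g_i$ from $\Sigma$ to an abelian group.

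The last property implies the other two. For a randomized sketch we treat each value of the public seed separately. Our simulations recover $s(x)$ exactly, so they preserve the error probability of every query.

Ganguly [6] showed that if the state of an automaton depends only on the current vector in $\mathbb Z^n$, then its states are the cosets of a subgroup. Li, Nguyen and Woodruff [13] built on this to reduce general turnstile algorithms to linear sketches. Ai, Hu, Li and Woodruff [1] extended the reduction to nonnegative streams and to exponentially large boxes, and Jiang, Liu and Yu [9] gave reductions for streams of polynomial length. All of these feed the algorithm vectors outside $\{0,1\}^n$. Hosseini, Lovett and Yaroslavtsev [7] treat modular updates, which do not reveal the old symbol. The merging theorem of Feldman et al. [5] concerns streams in which items may repeat.

A fixable sketch of binary strings is an algorithm for streams that stay in $\{0,1\}^n$, such as insertions and deletions in a simple graph, whose state is independent of the history. Kallaugher and Price [11] proved that no general reduction exists for such streams. They give a problem that can be solved in $O(\log n)$ bits but needs linear sketches of $\Omega((n/\log n)^{1/3})$ bits. Their algorithm depends on the history. Even without that dependence the subgroup argument fails, because the sum of two differences of colliding strings need not be a difference of strings. A similar obstacle is familiar in utility theory, where independence gives an additive representation on suitable continuous domains [4] but not on finite ones [12]. To our knowledge, no nontrivial bound was known for linearizing a fixable sketch.

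In Section 2 we make any fixable sketch mergeable using $O(m\lambda^5)$ bits. In Section 3 we make it linear using $O(m^{3/2}\lambda^6)$ bits. So an exponential gap like that of [11] requires memory of the history. Also, lower bounds for linear graph sketches such as [10] apply, with a polynomial loss, to history-independent algorithms that only ever see simple graphs. Section 4 shows that the two notions are not exactly equivalent.

The main idea is to split the positions into a few parts, so that any change inside one part can be imitated in several disjoint places outside it. These places let us add differences that could not be added in the cube.

Several tools are borrowed. Claim 2.3 adapts Beck's partial coloring argument [3], and Claim 2.4 is in the spirit of Maurey's empirical method [17]. Lemma 2.5 fixes representatives before revealing a random split, as Park and Pham do [16]. Claim 3.2 is standard vector balancing [2], and the recursion on balanced halves follows Jansen and Rohwedder [8].

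## 2 From Fixable to Mergeable - First Construction

Fix a fixable sketch $s$ of $m$ bits, and write $X\sim X'$ when $s(X)=s(X')$. A string is *on* a set $I$ if its support lies in $I$, and $|X|$ is the size of its support. A *restriction* of $X$ is obtained by zeroing some entries, and $X|_I$ keeps only the entries in $I$.

Applying the same corrections to two strings gives the only property of $s$ that we use, apart from its size. If the support of $Z$ avoids those of $X$ and $X'$, then

$$X\sim X'\iff X+Z\sim X'+Z. \tag{1}$$

For strings $X,X'$ whose supports avoid a set $W$, write $X\equiv_W X'$ if $X+P\sim X'+P'$ for some strings $P,P'$ on $W$. This relation is symmetric and is preserved when $W$ grows.

**Claim 2.1** *Let $W,W'$ be disjoint, and let all the strings below avoid both.*

*(a) If $X\equiv_W X'$ and $X'\equiv_{W'}X''$, then $X\equiv_{W\cup W'}X''$.*

*(b) If $Y\equiv_W Y'$, $Z\equiv_{W'}Z'$, and the supports of $Y,Y'$ avoid those of $Z,Z'$, then $Y+Z\equiv_{W\cup W'}Y'+Z'$.*

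**Proof.** For (a), let $P,P'$ and $Q,Q'$ be the witnesses. By (1),
$$X+P+Q\sim X'+P'+Q\sim X''+P'+Q'.$$
For (b), (1) gives $Y+Z\equiv_W Y'+Z\equiv_{W'}Y'+Z'$, and (a) applies. ∎

Put $j=\lceil\log_2\lambda\rceil$ and $r=2^{j+1}$, so that $2\lambda\le r<4\lambda$.

**Claim 2.2** *Every set $V$ of positions contains a set $W$ of size at most $4rm$ with the following property. Let $X\neq0$ be a string on $V\setminus W$, and let $F$ be a nonempty family of its restrictions. Then more than $2^{-|X|/(4r)}|F|$ members of $F$ are pairwise related by $\equiv_W$.*

**Proof.** Let $N(U)$ be the number of different sketches of restrictions of $U$. Start with $U=0$. As long as some nonzero $X$ on $V$, disjoint from $U$, satisfies
$$N(U+X)\ge2^{|X|/(4r)}N(U),$$
replace $U$ by $U+X$. Throughout, $2^{|U|/(4r)}\le N(U)\le2^m$. Let $W$ be the final support of $U$. Then $|W|\le4rm$.

Given $X$ and $F$, choose $N(U)$ restrictions $P$ of $U$ with different sketches. The $|F|N(U)$ strings $Y+P$ with $Y\in F$ have fewer than $2^{|X|/(4r)}N(U)$ sketches. So more than $2^{-|X|/(4r)}|F|$ of them share one sketch. By (1) and the choice of the strings $P$, no two of these have the same $Y$. ∎

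**Banks:** Apply Claim 2.2 repeatedly, each time to the positions not yet used, to obtain disjoint sets $W_{k,l}$ for $k\in[r]$ and $l\in[4\lambda]$. Put $D_k=\bigcup_l W_{k,l}$, and call $D=\bigcup_kD_k$ a *bank*. It has at most $256\,m\lambda^3$ positions. In the next two claims, all strings are on positions that are still unused after the bank is built.

**Claim 2.3** *Every string $X$ can be written as $Y+Z$, where $|Y|\le|X|/2$ and $Y\equiv_{D_k}Z$ for every $k\in[r]$. If $|X|\le r$, then $X\equiv_D0$.*

**Proof.** We use up $X$ in rounds $l=1,\dots,4\lambda$. Suppose that $t\ge1$ nonzero entries remain at round $l$. Start with all $2^t$ restrictions of the remainder, and apply Claim 2.2 with $W_{1,l},\dots,W_{r,l}$ in turn. More than $2^{3t/4}$ restrictions survive, and they are pairwise related modulo each of these $r$ sets.

A Hamming ball of radius $t/5$ in $\{0,1\}^t$ has at most $2^{H(1/5)t}\le2^{3t/4}$ points, where $H$ is the binary entropy. Hence two survivors differ in more than $t/5$ positions. Cancelling their common entries by (1) gives disjoint restrictions $Y_l,Z_l$ with $Y_l\equiv_{W_{k,l}}Z_l$ for all $k$. Remove both from the remainder.

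Since $n(4/5)^{4\lambda}<1$, nothing remains at the end. By Claim 2.1(b), $\sum_lY_l\equiv_{D_k}\sum_lZ_l$ for every $k$. Let $Y$ be the sum with the smaller support, and $Z$ the other.

If $|X|=1$, then $Y=0$, so $X\equiv_{D_k}0$ for every $k$. If $|X|\le r$, use a different $D_k$ for each entry and apply Claim 2.1(b). ∎

**Claim 2.4** *For $r<t\le n$, the strings with $|X|\le t$ can be divided into at most $2^{6t}$ types, so that $X\equiv_DX^*$ whenever $X$ and $X^*$ have the same type.*

**Proof.** For $1\le u\le n$, fix a family $\mathcal F_u$ of at most $2^u\lambda u$ maps $[n]\to\{0,1\}$ that realizes every binary pattern on at most $u$ positions. A random family does this with positive probability: there are at most $(2n)^u\le2^{\lambda u}$ patterns on exactly $u$ positions, and each is missed with probability at most $e^{-\lambda u}$.

Put $X_0=X$ and $u_i=\lfloor t/2^i\rfloor$. For $i=0,\dots,j-1$, use Claim 2.3 to write $X_i=X_{i+1}+Z_{i+1}$ with $|X_{i+1}|\le u_{i+1}$. Choose $f_i\in\mathcal F_{u_i}$ equal to $0$ on the support of $X_{i+1}$ and to $1$ on that of $Z_{i+1}$. The type of $X$ is
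$$(f_0,\dots,f_{j-1},X_j).$$

There are at most $(nq)^{u_j}\le2^t$ choices for $X_j$, and at most $2^{2t}(\lambda t)^j$ choices for the maps. Since $\lambda\le t$ and $j\le\log_2t$, we have $(\lambda t)^j\le2^{2\log_2^2t}\le2^{3t}$. This proves the count.

Let $X$ and $X^*$ have the same type. We show by downward induction that $X_i\equiv X_i^*$ modulo the union of any $\rho_i=2^{j-i+1}-2$ of the sets $D_k$. For $i=j$ the strings are equal. For $i<j$ we have $\rho_i=2\rho_{i+1}+2$ sets available. The chain
$$Z_{i+1}\equiv X_{i+1}\equiv X^*_{i+1}\equiv Z^*_{i+1}$$
uses $\rho_{i+1}+2$ of them. The others give $X_{i+1}\equiv X^*_{i+1}$ a second time. The common map $f_i$ separates the supports of $X_{i+1},X^*_{i+1}$ from those of $Z_{i+1},Z^*_{i+1}$, so Claim 2.1(b) completes the step. Finally, $\rho_0<r$. ∎

Call a set $R$ a *register* for a set $A$ if it is disjoint from $A$ and $X\equiv_RX'$ for all strings $X,X'$ on $A$.

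**Lemma 2.5** *For every integer $K\ge1$, the positions can be partitioned into a set $E$ of size $O(Km\lambda^4)$ and $O(K\lambda)$ parts, so that each part has $K$ pairwise disjoint registers.*

**Proof.** We may assume that $K\le n$ and $\lambda\ge11$, since otherwise $E=[n]$ will do. Put $J=2K\lambda\le2^{2\lambda}$. Build disjoint banks $D^1,\dots,D^J$ one after another, let $E$ be their union, and fix the types for every bank and every $t$.

Assign each remaining position independently and uniformly to one of $p=2^{20}J+1$ parts. For each part $A$, divide the other parts by a fixed rule into $J$ groups of $2^{20}$, and let $G_1,\dots,G_J$ be the unions of these groups. We show that with positive probability the following holds for all $A$ and all $\nu\in[J]$:

> (∗) For every $X$ on $A$ there is $X'$ on $A$ with $|X'|\le|X|/2$ and $X\equiv_{D^\nu\cup G_\nu}X'$.

Fix $A$ and $\nu$. Claim 2.3 covers the case $|X|\le r$. Now condition on the set $T=A\cup G_\nu$. For each $t>r$, and each type for $D^\nu$ and $t$ that contains a string on $T$, fix one such string as its representative.

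Given $T$, its positions lie in $A$ independently, each with probability below $2^{-20}$. So a given representative has more than $t/2$ nonzero entries in $A$ with probability at most $2^t2^{-10t}$. The probability that this happens to any representative is at most
$$\sum_{t>2\lambda}2^{6t}\,2^{t}\,2^{-10t}<2^{-6\lambda}.$$

Suppose it happens to none, and let $X$ be on $A$ with $|X|=t>r$. Its type has a representative $X^*$, and
$$X\equiv_{D^\nu}X^*=X^*|_A+X^*|_{G_\nu}.$$
Thus $X'=X^*|_A$ satisfies (∗). There are $pJ\le2^{21+4\lambda}<2^{6\lambda}$ pairs $(A,\nu)$, so some partition satisfies (∗) for all of them.

Since $n<2^\lambda$, applying (∗) with any $\lambda$ different values of $\nu$ relates every string on $A$ to $0$. By Claim 2.1(a), the union of any $2\lambda$ of the disjoint sets $D^\nu\cup G_\nu$ is therefore a register for $A$. This gives $K$ disjoint registers. ∎

**The sketch:** Apply Lemma 2.5 with $K=1$, let $A_1,\dots,A_p$ be the parts, and store
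$$s'(x)=\big(x|_E,\ s(x|_{A_1}),\dots,s(x|_{A_p})\big).$$

**Theorem 2.6** *Every fixable sketch $s$ of $m$ bits on $\Sigma^n$ is a function of a sketch $s'$ of $O(m\lambda^5)$ bits that is both fixable and mergeable.*

**Proof.** The size is at most $|E|\lambda+pm=O(m\lambda^5)$, and each component is fixable. If $s'(x)=s'(y)$, change $x$ into $y$ one part at a time. By (1), no step changes $s$.

For merging, it suffices to consider one part $A$, with register $R$. Let $X\sim X'$ and $Y\sim Y'$ be strings on $A$, where $X,Y$ are disjoint and $X',Y'$ are disjoint. Choose $P,P'$ on $R$ with $Y+P\sim P'$. Then also $Y'+P\sim P'$, and
$$X+Y+P\sim X+P'\sim X'+P'\sim X'+Y'+P.$$
Cancelling $P$ gives $X+Y\sim X'+Y'$. ∎

## 3 From Fixable to Linear - Second Construction

We may assume that $m\le n\lambda$, since otherwise we can store the whole string. Put
$$h=\big\lceil2\sqrt{m\ln(2m)}\big\rceil,\qquad M=2h+2,\qquad K=2M+3=O(\sqrt{m\lambda}),$$
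and apply Lemma 2.5 with this $K$.

**Patches:** A *patch* on a set $I$ is a pair $(X\to X')$ of strings on $I$. It is *silent* if $X\sim X'$, and its negative is $(X'\to X)$. Patches on disjoint sets are added componentwise. For such patches, write $\alpha\approx\beta$ if $\alpha-\beta$ is silent. This relation is symmetric and is preserved by negating both sides.

Let $R_1,\dots,R_K$ be the registers of a part $A$. By the definition of a register, every patch $\alpha$ on $A$ has a *copy* $[\alpha]_k$ on $R_k$ with $\alpha\approx[\alpha]_k$. We fix these copies, and let the empty patch $(0\to0)$ be its own copy.

**The sketch:** In each part $A$, choose a string $B$ whose restrictions all have different sketches, and to which no entry in $A$ can be added without losing this property. Then $d=|B|\le m$. Let $A^\circ$ be $A$ without the support of $B$.

Identify a vector $\sigma\in\{-1,0,1\}^d$ with the patch $(P\to Q)$, where $P$ and $Q$ consist of the entries of $B$ at which $\sigma$ is $-1$ and $+1$, respectively.

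For $i\in A^\circ$, let $e_{i,a}$ be the string with $a$ at position $i$ and zeros elsewhere. If $a\ne0$, two restrictions of $B+e_{i,a}$ have the same sketch. By (1) and the choice of $B$, exactly one of them contains $e_{i,a}$. Cancelling their common entries gives a vector $g_i(a)\in\{-1,0,1\}^d$ with
$$(0\to e_{i,a})\approx g_i(a). \tag{2}$$
Put $g_i(0)=0$, so that (2) holds for all $a$. The linear sketch $\ell(x)$ stores:

- the binary expansion of $x_i$, for every $i$ in $E$ or in the support of one of the strings $B$;
- the integer vector $\sum_{i\in A^\circ}g_i(x_i)$, for every part $A$.

We cannot simply add the relations (2), because their right sides overlap. We will add them in the registers, in an order that keeps the intermediate sums small.

**Claim 3.1** *In (a) and (b), let the four patches be on pairwise disjoint sets.*

*(a) If $\alpha\approx\beta$ and $\alpha'\approx\beta'$, then $\alpha+\alpha'\approx\beta+\beta'$.*

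*(b) If $\alpha\approx\beta+\gamma$ and $\beta\approx\beta'$, then $\alpha\approx\beta'+\gamma$.*

*(c) Let $X,X',X''$ be on $I$, and let $\beta,\beta'$ be on sets disjoint from each other and from $I$. If $(X\to X')\approx\beta$ and $(X'\to X'')\approx\beta'$, then $(X\to X'')\approx\beta+\beta'$.*

**Proof.** By (1), a sum of silent patches on disjoint sets is silent, which gives (a). Write $\beta=(Y\to Y')$ and $\beta'=(Z\to Z')$. For (b), write $\alpha-\gamma=(X\to X')$. Then
$$X+Y+Z'\sim X+Y'+Z\sim X'+Y+Z,$$
and we cancel $Y$. For (c),
$$X+Y'+Z'\sim X'+Y+Z'\sim X''+Y+Z.\qquad∎$$

Taking $\gamma$ empty in (b) shows that $\approx$ is transitive on three pairwise disjoint patches.

**Claim 3.2** *Let $d\le m$. Any family of at least two vectors in $[-2,2]^d$ whose sum has maximum norm at most $M$ splits into two nonempty families whose sums have maximum norm at most $M$.*

**Proof.** Let the vectors be $v_1,\dots,v_N$, with sum $w$. The polytope
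$$\Big\{\theta\in[0,1]^N:\ \sum_i\theta_iv_i=w/2\Big\}$$
is nonempty, and a vertex of it has at most $d$ fractional coordinates. Round these independently to $0$ or $1$, preserving their means. In each coordinate, the error is a sum of at most $m$ independent centered terms, each in an interval of length at most $2$. By Hoeffding's inequality, some coordinate errs by more than $h$ with probability at most $2me^{-h^2/(2m)}<1$. So there is a set $S$ with
$$\Big\|\sum_{i\in S}v_i-w/2\Big\|_\infty\le h.$$

If $S$ and its complement are nonempty, both sums have norm at most $M/2+h\le M$. Otherwise $\|w\|_\infty\le2h$, and we split off any single vector. ∎

**Layouts:** Fix a part $A$. A *layout* is a sequence $\sigma_1,\dots,\sigma_{2M}\in\{-1,0,1\}^d$. Its *total* is $\sum_k\sigma_k\in\mathbb Z^d$, and its patch is $\sum_k[\sigma_k]_k$. A patch $\alpha$ on $A$ *has value* $w$ if it is $\approx$ to the patch of some layout with total $w$.

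**Lemma 3.3** *If $\alpha$ has value $w$, then it is $\approx$ to the patch of every layout with total $w$.*

**Proof.** Think of register $k$ as holding $\sigma_k$, and call it empty if it holds $0$. The last three registers are spares and start empty. Consider the following operations and their reverses.

1. Move $\sigma$ from register $k$ to an empty register $k'$. Here $[\sigma]_k\approx\sigma\approx[\sigma]_{k'}$.
2. If $\sigma=\sigma'+\sigma''$ with disjoint supports, replace $\sigma$ in register $k$ by $\sigma'$ and $\sigma''$ in two other, empty registers. Here $[\sigma]_k\approx\sigma\approx[\sigma']_{k'}+[\sigma'']_{k''}$, by Claim 3.1(a).
3. Erase $\sigma$ and $-\sigma$ from two registers. Here $[\sigma]_k\approx\sigma\approx-[-\sigma]_{k'}$, so $[\sigma]_k+[-\sigma]_{k'}$ is silent.

By transitivity, each operation replaces a summand by a patch that is $\approx$ to it. The old and new summands lie on registers only. They are disjoint from each other, from $\alpha$ and from the other summands. By Claim 3.1(b), the relation with $\alpha$ is preserved.

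Using operations 1 and 2, we can take a single nonzero coordinate out of a register and hold it in a spare. We can then insert it into any register in which that coordinate is zero. Alternatively, using the other two spares, we can take out an entry of opposite sign in the same coordinate and erase both by operation 3.

These steps bring every layout with total $w$ to the same form: for each coordinate $b$, the first $|w_b|$ registers hold the sign of $w_b$, and the others hold zero. All steps are reversible, so the lemma follows. ∎

**Lemma 3.4** *If $X,X'$ are on $A^\circ$ and $\sum_{i\in A^\circ}g_i(X_i)=\sum_{i\in A^\circ}g_i(X'_i)$, then $X\sim X'$.*

**Proof.** We may assume that $A^\circ$ is nonempty. Put $v_i=g_i(X'_i)-g_i(X_i)\in[-2,2]^d$ and $v(I)=\sum_{i\in I}v_i$. We show by induction on $|I|$ that, for every nonempty $I\subseteq A^\circ$ with $\|v(I)\|_\infty\le M$, the patch $(X|_I\to X'|_I)$ has value $v(I)$.

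For $I=\{i\}$, relation (2) and transitivity give
$$(e_{i,X_i}\to0)\approx[-g_i(X_i)]_1,\qquad(0\to e_{i,X'_i})\approx[g_i(X'_i)]_2,$$
and Claim 3.1(c) combines them.

For larger $I$, split it into $I_1$ and $I_2$ by Claim 3.2. By induction, the two patches have values $v(I_1)$ and $v(I_2)$. Both vectors have norm at most $M$, so the first can be laid out in registers $1,\dots,M$ and the second in registers $M+1,\dots,2M$. Lemma 3.3 lets us use these particular layouts, and Claim 3.1(a) adds the two relations.

Taking $I=A^\circ$ shows that $(X\to X')$ has value $0$. By Lemma 3.3 it is $\approx$ to the empty patch, so it is silent. ∎

**Theorem 3.5** *Every fixable sketch $s$ of $m$ bits on $\Sigma^n$ is a function of a linear sketch of $O(m^{3/2}\lambda^6)$ bits. The linear sketch has $O(m^{3/2}\lambda^6)$ integer coordinates, and each position contributes $-1$, $0$ or $1$ to each of them.*

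**Proof.** If $\ell(x)=\ell(y)$, then $x$ and $y$ agree outside the sets $A^\circ$. By Lemma 3.4, $x|_{A^\circ}\sim y|_{A^\circ}$ for every part. Changing one part at a time and using (1) gives $x\sim y$.

With $p=O(K\lambda)$ parts, both the size and the number of coordinates are at most
$$(|E|+pm)\lambda+pm\lceil\log_2(2n+1)\rceil=O(Km\lambda^5)=O(m^{3/2}\lambda^6).\qquad∎$$

**Corollary 3.6** *Suppose an algorithm keeps $m$ bits of state on turnstile streams whose prefixes all lie in $\{0,1\}^n$. Suppose also that, for each seed, its transitions depend only on the state and the update, and its state depends only on the current vector $x$. Then for each seed there is a $\{-1,0,1\}$ matrix $\Phi$ with $O(m^{3/2}\log^6n)$ rows such that $\Phi x$ determines the state for all $x\in\{0,1\}^n$.*

**Proof.** A correction that changes a bit is a legal insertion or deletion, so the state is a fixable sketch. Apply Theorem 3.5 with $q=2$. ∎

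Unlike the original algorithm, $\Phi x$ can be maintained through arbitrary intermediate multiplicities. Only the final vector has to be binary.

## 4 Fixable Sketches That Are Not Linear

Three bits already separate the two notions. On $\{0,1\}^3$, identify each nonconstant string with its complement, and keep $000$ and $111$ apart. This sketch is fixable, because its value and any one bit determine the string.

Now take a linear sketch that makes these three identifications, and put $\delta_i=g_i(1)-g_i(0)$. Then
$$\delta_1+\delta_2=\delta_3,\qquad\delta_1+\delta_3=\delta_2,\qquad\delta_2+\delta_3=\delta_1.$$
Adding the equations gives $\delta_1+\delta_2+\delta_3=0$, so the linear sketch also identifies $000$ with $111$.

Larger alphabets give a quantitative gap.

**Claim 4.1** *Linear sketches induce at most $q^{16q}$ different partitions of $\Sigma^2$.*

**Proof.** Encode $(a,b)$ as the vector in $\mathbb Z^q\times\mathbb Z^q$ with a one at $a$ in the first factor and a one at $b$ in the second. A linear sketch extends to a homomorphism on $\mathbb Z^{2q}$. Let $\Lambda$ be the lattice generated by the differences of colliding strings. Two strings collide exactly when their difference lies in $\Lambda$, so $\Lambda$ determines the partition.

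Choose a maximal linearly independent set of these differences. It has at most $2q$ members, each of length at most $2$. By Hadamard's inequality, they generate a lattice of determinant at most $2^{2q}$. Since $\Lambda$ is integral, the index of this lattice in $\Lambda$ is also at most $2^{2q}$. Adding a difference that is not yet generated at least halves the index. Hence $4q$ differences generate $\Lambda$, and there are at most $q^4$ choices for each. ∎

**Theorem 4.2** *There is a fixable sketch on $\Sigma^2$ with $q$ values such that every linear sketch determining it has at least $q^2-2q^2/\ln q-16q$ values.*

**Proof.** Every Latin square $s:\Sigma^2\to\Sigma$ is fixable, since its value and either symbol determine the other symbol. There are at least $(q!)^{2q}/q^{q^2}\ge(q/e^2)^{q^2}$ Latin squares of order $q$ [14, Chapter 17]. If each is determined by a linear sketch with at most $N$ values, Claim 4.1 gives
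$$q^{16q}\,q^N\ge(q/e^2)^{q^2}.$$
Taking logarithms gives the bound. ∎

## 5 Summary and Open Problem

A fixable sketch of $m$ bits can be made mergeable with $O(m\lambda^5)$ bits and linear with $O(m^{3/2}\lambda^6)$ bits. For two positions and a large alphabet, a linear sketch may need $(2-o(1))m$ bits.

We do not know whether the exponent $3/2$ is necessary. The extra factor $\sqrt m$ enters only through the balancing in Claim 3.2, and the main open problem is whether $m\cdot\mathrm{polylog}(nq)$ bits always suffice. Our constructions also give no useful bound on running time. Finally, they do not cover algorithms that toss fresh coins during updates, where only the distribution of the state is independent of the history.
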